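# A sharp threshold for regularized spectral clustering without debiasing in multi-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for multi-layer networks usually delete the diagonal of the sum of squared adjacency matrices. Qing (2024) also introduced RSoS, which keeps the diagonal and forms a regularized Laplacian. We find the exact consistency threshold of RSoS for every regularizer and every normalizing exponent $\beta$ in a bounded range. We consider two equal communities, $n$ nodes, $T$ layers of expected degree $d\to0$ with $d^2T\gtrsim\log n$, and exact K-means. Let the regularizer be $\nu$ times the mean row sum, with $\nu$ and $\beta$ fixed. If $\beta=(1+\nu)/2$, the normalization cancels the diagonal bias to first order, and the threshold is an explicit constant times $\sqrt{\log n/T}$. For every other $\beta$ it is an explicit constant times $(\log n/T)^{1/3}$. Above the threshold RSoS is consistent, and below it RSoS is no better than a random guess. The default choice $\nu=0.1$, $\beta=1/2$ therefore loses a power of $T$, which $\beta=0.55$ restores. No choice of the two parameters removes the logarithm.

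## 1. Introduction

A multi-layer network records several kinds of relation on one set of nodes. Summing the adjacency matrices $A_1,\dots,A_T$ can erase the communities, because assortative and disassortative layers cancel. Lei and Lin (2023) therefore used $\tilde S=\sum_tA_t^2$. In sparse layers the diagonal of $\tilde S$ is much larger than the signal, so they deleted it. We write $S$ for the resulting debiased matrix.

Qing (2024) combined these matrices with the regularized Laplacian of Qin and Rohe (2013). The method built on $S$ is called RDSoS, and the one built on $\tilde S$ is called RSoS. That paper gives error bounds for RDSoS. It remarks, without proof, that RSoS is also consistent but less accurate, although the two behave alike in its simulations. It also asks whether the exponent $1/2$ in its Laplacian can be improved. We settle these points for RSoS in a two-community model.

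The closest earlier work is that of Florescu and Perkins (2016) on a bipartite block model. They showed that the plain singular value decomposition needs a polynomially higher density than its diagonal-deleted version, because its leading vectors localize. Our exponent $1/3$ and its mechanism are the counterparts of theirs. Their matrix is not normalized, and their bounds leave a logarithmic gap. Table 1 lists the related results.

**Table 1.** Related results. Here $d$ is the expected degree in one layer. The first row is translated from a bipartite graph with $n$ and $nT$ nodes.

| Reference | Method | Result |
|---|---|---|
| Florescu and Perkins (2016) | Diagonal kept, no normalization | Threshold $d^3T\approx1$, up to logarithms |
| Lei and Lin (2023); Qing (2024) | Diagonal deleted | Consistent if $d^2T\gg\log(n+T)$ and $d=O(1)$ |
| Lei, Zhang and Zhu (2024) | Low-degree polynomials | No detection if $d^2T\ll(\log n)^{-2.8}$ |
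| This work | Diagonal kept, normalized and regularized | Sharp threshold for each regularizer and exponent |

Two other ideas have precedents. Ke and Wang (2024) use a normalization in topic models that turns a diagonal bias into a multiple of the identity. The competition between diagonal entries and informative eigenvalues of a Laplacian appears in von Luxburg et al. (2008), Bandeira (2018) and Deng et al. (2021). For single networks, the choice of exponent is studied by Ali and Couillet (2018) and Park and Hao (2026).

Our contributions, all for the model and assumptions of Section 2, are as follows.

1. We give one formula for the threshold of RSoS. It holds simultaneously for all regularizers and all bounded nonnegative exponents, so it covers every tuning rule in this range.
2. We show that debiasing is not needed for the rate $T^{-1/2}$. For each fixed $\nu$, exactly one fixed exponent attains this rate, and all others give $T^{-1/3}$.
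3. We prove a lower bound with the exact constant that no tuning can beat. RDSoS remains consistent below it.
4. We prove the failure for the K-means output itself. This does not follow from localization, because the small entries of a localized eigenvector can still carry the labels.

## 2. Multi-layer stochastic block model

**Definition 1.** Let $\sigma\in\{\pm1\}^n$ have $n/2$ entries of each sign, and let $\mathcal C_1,\mathcal C_2$ be the two communities. Let $\lambda_1,\dots,\lambda_T\in[-1,1]$. Each $A_t$ is symmetric with zero diagonal, and the entries
$$A_t(i,j)\sim\mathrm{Bernoulli}(p_t(i,j)),\qquad p_t(i,j)=\rho(1+\lambda_t\sigma_i\sigma_j),\qquad i<j,\ t\in[T],$$
are independent. We put $d=n\rho$.

Lei, Zhang and Zhu (2024) study the case $\lambda_t=\pm1/2$.

Suppose that an estimated cluster $\hat{\mathcal C}$ contains a fraction $s_k$ of $\mathcal C_k$. The Clustering error of Joseph and Yu (2016), which Qing (2024) uses, is then
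$$\hat f=1-|s_1-s_2|.$$
A perfect partition has $\hat f=0$, and a random guess has $\hat f\to1$.

### 2.1. The RSoS algorithm

**Algorithm 1 (RSoS with parameters $\nu\ge0$ and $\beta\ge0$).**

1. Compute $\tilde S=\sum_tA_t^2$, its row sums $x_i$, and their mean $\bar x$.
2. Set $\tau=\nu\bar x$, $D_\tau=\mathrm{diag}(x_i+\tau)$ and $L_{\tau,\beta}=D_\tau^{-\beta}\tilde SD_\tau^{-\beta}$.
3. Let $\hat U\in\mathbb R^{n\times2}$ hold two leading orthonormal eigenvectors of $L_{\tau,\beta}$.
4. Return a partition $(\hat{\mathcal C},\hat{\mathcal C}^c)$ of the rows of $\hat U$ that minimizes the K-means cost.

Ties may be broken arbitrarily. The default in Qing (2024) is $\beta=1/2$ and $\nu=0.1$. Taking $\beta=0$ clusters $\tilde S$ itself. RDSoS is the same algorithm with $S$ in place of $\tilde S$ and $\beta=1/2$.

### 2.2. The threshold of RSoS

All limits are as $n\to\infty$.

**Assumption 1.** $d\to0$, and $d^2T\ge c_0\log n$ for some constant $c_0>0$.

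**Assumption 2.** $T^{-1}\sum_t\lambda_t^2\to\zeta\in(0,1)$.

The condition $d\to0$ makes each layer too sparse to be used alone. The other conditions correspond to Assumptions 1 and 2 of Qing (2024), but $c_0$ may be arbitrarily small. Define
$$\gamma=1-\frac{2\beta}{1+\nu},\qquad\kappa=\frac{\nu}{1+\nu},\qquad h(v)=v+(1-v)\log(1-v)\quad(v\le1),$$
with $h(1)=1$. For $u\ge0$ and $0\le v\le1$, let
$$G(u,v)=\frac{|\gamma|}{\sqrt d}\,u-\frac\kappa2u^2+v,\qquad\mathcal I(u,v)=\frac{u^2}2+h(v),$$
and put
$$J=\min\{\mathcal I(u,v):G(u,v)\ge\zeta\}.$$
The point $(0,\zeta)$ is feasible, so $J\le h(\zeta)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$ and $\beta_0>0$. With probability tending to one, the following hold for all $\nu\ge0$ and all $\beta\in[0,\beta_0]$ at once.*

*(a) If $d^2T\,J\ge(1+\varepsilon)\log n$, then $\hat f_{RSoS}\le\varepsilon$.*

*(b) If $d^2T\,J\le(1-\varepsilon)\log n$, then $\hat f_{RSoS}\ge1-\varepsilon$.*

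Here is how to read $J$. After shifting and rescaling, $L_{\tau,\beta}$ is close to a rank-two matrix with eigenvalues $1$ and $\zeta$, plus a random diagonal. A diagonal entry depends on two fluctuations. The first, $u$, is a Gaussian fluctuation of the node's total degree. The second, $v$, is a Poisson shortage of two-step paths from the node. The entry exceeds $\zeta$ with probability about $\exp(-d^2TJ)$, and RSoS fails once this happens at many of the $n$ nodes.

**(Choice of $\tau$ and $\beta$)** The first fluctuation has weight $|\gamma|/\sqrt d$, so it dominates unless $\gamma$ is nearly zero. We call an equation a *sharp threshold* if, for every fixed $\varepsilon>0$, $\hat f\to0$ in probability when its left side is at least $1+\varepsilon$ times its right side, and $\hat f\to1$ when it is at most $1-\varepsilon$ times its right side.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\beta$ bounded.*

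*(a) If $\gamma^2/d\to0$, in particular if $\beta=(1+\nu)/2$, then RSoS has the sharp threshold*
$$d^2T=\frac{\log n}{h(\zeta)}.$$

*(b) If $\gamma^2/d\to\infty$, in particular if $\nu$ and $\beta\ne(1+\nu)/2$ are fixed, then RSoS has the sharp threshold*
$$d^3T=\frac{2\gamma^2}{\zeta^2}\log n.$$

The default parameters give $\gamma=1/11$. They lower the critical density of the unnormalized method ($\gamma=1$) only by the constant factor $121^{1/3}$.

For example, take $T=n$ and $d=n^{-0.4}$. Both assumptions of Qing (2024) hold, the sparsity assumption with a polynomial margin, yet default RSoS is no better than a random guess. It becomes consistent if $\beta$ is changed from $0.5$ to $0.55$, or if $\tau$ is set to zero.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$ and $\beta_0>0$.*

*(a) If $d^2T\le(1-\varepsilon)\log n/h(\zeta)$, then with probability tending to one, $\hat f_{RSoS}\ge1-\varepsilon$ for all $\nu\ge0$ and $\beta\in[0,\beta_0]$.*

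*(b) For every fixed $\nu>0$, $\hat f_{RDSoS}\to0$ in probability.*

**Remark 1.** Part (a) applies even if the parameters are chosen with knowledge of $\sigma$. Under our assumptions, debiasing is thus needed for consistency below $d^2T=\log n/h(\zeta)$, while a correctly tuned RSoS suffices above it. This gives a precise form to the comparison stated in Qing (2024).

## 3. Conclusion

### 3.1. Key findings

In the model of Definition 1, the regularizer and the exponent of RSoS must be chosen together. The relation $\beta=(1+\nu)/2$ gives the best threshold in the family. Any fixed departure from it changes the required density from $(\log n/T)^{1/2}$ to $(\log n/T)^{1/3}$.

### 3.2. Limitations and future works

We treat two equal communities with equal expected degrees, under Assumptions 1 and 2. Part (b) of Theorem 1 uses the exact K-means minimizer, which is how Qing (2024) defines the clustering step. We have not proved it for approximate K-means or for the row-normalized variant. The question about $\beta$ was posed there for the debiased methods, and we answer it only for RSoS. The results are asymptotic, and we report no simulations.

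## Appendix A. Proofs

Put $\ell=\log n$, $\mu=d^2T$, $\alpha=dT$ and $r=\sqrt{\ell/\mu}$. By Assumption 1, $r=O(1)$ and $\ell=O(\mu)=o(\alpha)$. Let $a_i=\tilde S(i,i)$ be the total degree of node $i$, and let $b_i=\sum_jS(i,j)$, so that $x_i=a_i+b_i$. Define
$$\xi_i=\frac{x_i-\bar x}{\sqrt{\alpha\ell}},\qquad v_i=1-\frac{b_i}\mu,\qquad P=\frac{\mathbf 1\mathbf 1'+\zeta\sigma\sigma'}n,$$
and the bounded set
$$\mathcal K=\{(\xi,v):v\le1,\ \xi^2/2+h(v)/r^2\le1\}.$$
Constants may depend on $c_0,\zeta,\beta_0,\varepsilon$. The next lemma, proved in Appendix B, contains all the probability that we need.

**Lemma 1.** *There are events of probability tending to one on which the following hold, with nonrandom $o(\cdot)$ terms.*

*(i) $\|S/\mu-P\|=o(1)$ and $\bar x=(1+o(1))\alpha$.*

*(ii) Every $(\xi_i,v_i)$ is within $o(1)$ of $\mathcal K$. Every point of $\mathcal K$ is within $o(1)$ of $(\xi_i,v_i)$ for at least two nodes $i$.*

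*(iii) On each community, the empirical law of $\sqrt\ell\,\xi_i$ is within $o(1)$ of $N(0,1)$ in Wasserstein-1 distance. Also $\sum_i\xi_i^2=o(n/\sqrt\ell)$ and $\sum_iv_i^2=o(n)$.*

These events do not involve $\nu$ or $\beta$. It therefore suffices to argue along an arbitrary sequence of outcomes in them and an arbitrary sequence of admissible parameters. The rest of this appendix is deterministic. Set
$$g=\frac{\gamma r}{\sqrt d},\qquad\omega=1+|g|,\qquad V_i=g\xi_i-\frac\kappa2r^2\xi_i^2+v_i.$$
Let $F$ be diagonal with entries $F_i=((x_i+\tau)/(\bar x+\tau))^{-\beta}$, and let
$$M=\mu^{-1}\big(F\tilde SF-(\bar x-\mu)I\big).$$
The matrix $L_{\tau,\beta}$ is positive semidefinite, and $F\tilde SF$ is a positive multiple of it. So $\hat U$ holds eigenvectors for the two largest eigenvalues of $M$.

**Lemma 2.**

*(i) $\|M-P-\mathrm{diag}(V_i)\|=o(\omega)$.*

*(ii) Uniformly over $z\in[-1,1]^n$, $\|(M-P)z\|_\infty=O(\omega)$ and $\|(M-P)z\|_2=o(\omega\sqrt n)$.*

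*(iii) $M\mathbf 1=\mathbf 1+g\xi+e$, where $\|e\|_1=o(n\omega/\sqrt\ell)$.*

*Proof.* By Lemma 1(ii), $\xi_i$ and $v_i$ are uniformly bounded. Hence the row sums of $S/\mu$ are bounded, and
$$|F_i-1|\le C|\xi_i|\sqrt{\ell/\alpha}=o(1).\tag{1}$$
Let $\phi(y)=(\bar x+y)(1+y/(\bar x+\tau))^{-2\beta}$, so that $x_iF_i^2=\phi(x_i-\bar x)$. Differentiation gives
$$\phi(0)=\bar x,\qquad\phi'(0)=\gamma,\qquad\phi''(0)=-(1-\gamma)(\gamma+\kappa)/\bar x,$$
and $|\phi'''(y)|\le C/\bar x^2$ for $|y|\le\bar x/2$. Since $|\gamma|r^2=|g|r\sqrt d=o(\omega)$, Taylor's formula yields
$$\frac{x_iF_i^2-\bar x}\mu=g\xi_i-\frac\kappa2r^2\xi_i^2+o(\omega)\,\xi_i^2.\tag{2}$$
The diagonal of $F\tilde SF$ has entries $x_iF_i^2-b_iF_i^2$, and its off-diagonal part is $FSF$. By (1) and (2),
$$M=S/\mu+\mathrm{diag}(V_i)+E,$$
where $E$ is symmetric with absolute row sums $o(\omega)$. Lemma 1(i) now gives (i).

All absolute row sums of $M-P$ are $O(\omega)$, and $\sum_iV_i^2=o(n\omega^2)$ by Lemma 1(iii). Together with (i), this gives (ii).

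For (iii), use the identity
$$(M\mathbf 1)_i=1+\frac{x_iF_i^2-\bar x}\mu+\frac{F_i}\mu\sum_jS(i,j)(F_j-F_i).$$
By (1), (2) and the symmetry of $S$,
$$\|e\|_1\le C\omega\sum_i\xi_i^2+C\sqrt{\ell/\alpha}\sum_i|\xi_i|.$$
Lemma 1(iii) bounds the first term by $o(n\omega/\sqrt\ell)$. It bounds the second by $O(n/\sqrt\alpha)=o(n/\sqrt\ell)$. ∎

Define $\Psi=\max\{G(u,v):\mathcal I(u,v)\le r^2\}$. Substituting $u=r|\xi|$ shows that $\Psi$ is the maximum of $g\xi-\kappa r^2\xi^2/2+v$ over $\mathcal K$. By Lemma 1(ii),
$$\text{the two largest of the }V_i\text{ both equal }\Psi+o(\omega).\tag{3}$$

**Lemma 3.** *There is a constant $c>0$ with the following properties. If $J\ge(1+\varepsilon)r^2$, then $\Psi\le\zeta-c$ and $\omega=O(1)$. If $J\le(1-\varepsilon)r^2$, then $\Psi\ge\zeta+c\omega$.*

*Proof.* Consider any point with $v\le\zeta$, $\mathcal I(u,v)\le r^2$ and $G(u,v)\ge\zeta/2$. Since $h(v)\ge v^2/2$, we have $u,v\le\sqrt2r$. Thus $\zeta/2\le\sqrt2(|g|+r)$, which implies $|g|+r\ge\zeta\omega/6$.

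Move the point to $(u+\eta\delta r,\ v+\delta r)$, where $\eta=\min(1/2,\sqrt{c_0}/6)$ and $\delta$ is a small constant. We have $h'(y)\le Cy$ for $0\le y\le(1+\zeta)/2$, so $\mathcal I$ increases by at most $C\delta r^2$. Choose $\delta$ to make this less than $\varepsilon r^2$. The choice of $\eta$ makes the loss in the term $-\kappa u^2/2$ at most $\delta r/2$. Hence $G$ increases by at least $\eta\delta(|g|+r)\ge c\omega$, and we may take $c\le\zeta/2$.

If $J\le(1-\varepsilon)r^2$, apply this move to the minimizer defining $J$. It has $v\le\zeta$ because $J\le h(\zeta)$. We obtain $\Psi\ge\zeta+c\omega$.

If $J\ge(1+\varepsilon)r^2$, the maximizer defining $\Psi$ has $v\le\zeta$, because $r^2<h(\zeta)$. Were $\Psi>\zeta-c$, the move would give a point with $G\ge\zeta$ and $\mathcal I<J$, which is impossible. Finally, $\Psi\ge G(r,0)\ge|g|-r^2/2$ shows that $\omega=O(1)$. ∎

Let $\Pi=I-\mathbf 1\mathbf 1'/n$ and $\tilde U=\Pi\hat U$. The K-means cost of a partition $(B,B^c)$ is
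$$\|\tilde U\|_F^2-\frac{\|\tilde U'\mathbf 1_B\|^2}{|B|(1-|B|/n)}.$$
Therefore $\hat{\mathcal C}$ attains
$$\Gamma=\max_{0<|B|<n}\frac{\|\tilde U'\mathbf 1_B\|}{\sqrt{|B|(1-|B|/n)}}.$$
The number $\Gamma$ may tend to zero, so in part (b) we must measure errors relative to it. The next lemma allows this.

**Lemma 4.** *We have $\Gamma^2\ge1/(2+2\ell)$, and $\|\tilde U'z\|\le\Gamma\sqrt{2\|z\|_1\|z\|_\infty}$ for all $z\in\mathbb R^n$.*

*Proof.* Every set $B$ satisfies $\|\tilde U'\mathbf 1_B\|\le\Gamma\sqrt{|B|}$. The span of $\hat U$ contains a unit vector $w\perp\mathbf 1$, and $w=\tilde Uy$ for a unit vector $y$. The $k$ largest entries of $w$ sum to at most $\Gamma\sqrt k$, so the $k$-th largest is at most $\Gamma/\sqrt k$. The same holds for $-w$. Hence $1\le2\Gamma^2\sum_{k\le n}1/k$, which is the first claim.

For the second, write $z=\int_0^{\|z\|_\infty}(\mathbf 1_{\{z>s\}}-\mathbf 1_{\{z<-s\}})\,ds$. Then
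$$\|\tilde U'z\|\le\Gamma\int_0^{\|z\|_\infty}\sqrt{2\,\#\{i:|z_i|>s\}}\,ds,$$
and the Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Theorem 1.** Write $q=|\hat{\mathcal C}|/n=(s_1+s_2)/2$.

*Part (a).* By Lemma 3, $\omega=O(1)$. Lemma 2(i), (3) and Weyl's inequality show that the third largest eigenvalue of $M$ is at most $\zeta-c+o(1)$. By Lemma 2(ii), the unit vectors $\mathbf 1/\sqrt n$ and $\sigma/\sqrt n$ satisfy the eigenvector equation of $M$ up to an error $o(1)$, with eigenvalues $1$ and $\zeta$. Their components orthogonal to $\hat U$ are therefore $o(1)$. So, for an orthogonal matrix $Q$,
$$\big\|\hat UQ-[\mathbf 1,\sigma]/\sqrt n\big\|_F=o(1).\tag{4}$$

The true partition has K-means cost $o(1)$ by (4), and hence so does $\hat{\mathcal C}$. It follows that $\sigma/\sqrt n$ is within $o(1)$ of the space of vectors constant on $\hat{\mathcal C}$ and on its complement. The squared norm of its projection on that space is
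$$\frac{(s_1-s_2)^2}{4q(1-q)}\le|s_1-s_2|.$$
Thus $\hat f\to0$.

*Part (b).* Since $P$ is positive semidefinite, Lemma 2(i), (3) and Lemma 3 show that the two largest eigenvalues of $M$ satisfy
$$\theta_k\ge\zeta+c\omega/2,\qquad k=1,2.\tag{5}$$
Write the $k$-th column of $\hat U$ as $w_k+m_k\mathbf 1$, where $w_k$ is the $k$-th column of $\tilde U$ and $|m_k|\le n^{-1/2}$.

For $z\in[-1,1]^n$, Lemma 2(ii) gives $\|(M-P)z\|_1=o(n\omega)$. Applying Lemma 4 to $(M-P)z$ gives $|z'(M-P)w_k|=o(\omega\Gamma\sqrt n)$, uniformly in $z$. In other words,
$$\|(M-P)w_k\|_1=o(\omega\Gamma\sqrt n).$$
Apply $\Pi$ to the eigenvector equation, using Lemma 2(iii) and $\mathbf 1'\xi=0$:
$$\Big(\theta_kI-\zeta\frac{\sigma\sigma'}n\Big)w_k=m_kg\,\xi+\Pi(M-P)w_k+m_k\Pi e.$$
We have $\|\Pi\|_{1\to1}\le2$, and $\ell^{-1/2}=O(\Gamma)$ by Lemma 4. So the last two terms have $\ell_1$ norm $o(\omega\Gamma\sqrt n)$.

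The matrix on the left has inverse
$$\frac1{\theta_k}\Big(I+\frac\zeta{\theta_k-\zeta}\,\frac{\sigma\sigma'}n\Big).$$
Its $\ell_1\to\ell_1$ norm is at most $1/(\theta_k-\zeta)$, which is $O(1/\omega)$ by (5). Also $|\sigma'\xi|=o(n/\sqrt\ell)$ by Lemma 1(iii). Therefore
$$\Big\|w_k-\frac{m_kg}{\theta_k}\,\xi\Big\|_1=o(\Gamma\sqrt n).$$
Consequently there is a number $\chi\ge0$ such that, uniformly over all sets $B$,
$$\|\tilde U'\mathbf 1_B\|=\chi\,|\xi'\mathbf 1_B|+o(\Gamma\sqrt n).\tag{6}$$

Suppose that $|s_1-s_2|\ge\varepsilon$ along a subsequence. Then $q\in[\varepsilon/2,1-\varepsilon/2]$, so $\|\tilde U'\mathbf 1_{\hat{\mathcal C}}\|$ is of order $\Gamma\sqrt n$. Let $B$ consist of the $qn$ nodes with the largest $\xi_i$. The optimality of $\hat{\mathcal C}$ and (6) give
$$|\xi'\mathbf 1_B|\le(1+o(1))\,|\xi'\mathbf 1_{\hat{\mathcal C}}|.\tag{7}$$
Let $\psi(s)=\int_{1-s}^1\Phi^{-1}(y)\,dy$, where $\Phi$ is the standard normal distribution function. By Lemma 1(iii) and the symmetry of the normal law,
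$$\frac{\sqrt\ell}n\,\xi'\mathbf 1_B=\psi(q)+o(1),\qquad\frac{\sqrt\ell}n\,|\xi'\mathbf 1_{\hat{\mathcal C}}|\le\frac{\psi(s_1)+\psi(s_2)}2+o(1).$$
The function $\psi$ is continuous and strictly concave on $[0,1]$. Hence $\psi(q)-(\psi(s_1)+\psi(s_2))/2$ is bounded away from zero when $|s_1-s_2|\ge\varepsilon$. This contradicts (7), so $\hat f\to1$. ∎

**Proof of Corollary 1.** The minimizer defining $J$ has $u\le\sqrt{2h(\zeta)}$. If $\gamma^2/d\to0$, its constraint forces $v\ge\zeta-o(1)$, so $J\to h(\zeta)$.

If $\gamma^2/d\to\infty$, a point with $v=0$ and $u=(\zeta+o(1))\sqrt d/|\gamma|$ is feasible, so $J\to0$. The minimizer then has $v\to0$, and hence $u\ge(\zeta-o(1))\sqrt d/|\gamma|$. Thus $J=(1+o(1))\zeta^2d/(2\gamma^2)$. Apply Theorem 1 in both cases. ∎

**Proof of Corollary 2.** Part (a) follows from Theorem 1(b) and $J\le h(\zeta)$.

For (b), let $\bar b$ be the mean of the $b_i$. The RDSoS matrix is a positive multiple of $H(S/\mu)H$, where $H$ is diagonal with entries
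$$H_i=\Big(\frac{1-v_i+\nu\bar b/\mu}{1+\nu}\Big)^{-1/2}.$$
By Lemma 1(iii), $\bar b/\mu\to1$. Since $\nu>0$, the $H_i$ are bounded and $\sum_i(H_i-1)^2=o(n)$. Lemma 1(i) then gives $\|H(S/\mu)H-P\|=o(1)$. This implies (4), and the argument after (4) gives $\hat f\to0$. ∎

## Appendix B. Useful lemmas and the proof of Lemma 1

Besides standard inequalities and the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), we use two published results.

- **Finner (1992).** Let $f_1,\dots,f_m\ge0$ be functions of independent variables, with each variable entering at most two of them. Then $\mathbb E\prod_kf_k\le\prod_k(\mathbb Ef_k^2)^{1/2}$.
- **Bandeira and van Handel (2016, Theorem 3.1).** Let $X$ be an $n\times n$ matrix with independent entries $N(0,\varsigma_{ij}^2)$. Then
$$\mathbb E\|X\|\le C\Big(\max_i\big(\textstyle\sum_j\varsigma_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\varsigma_{ij}^2\big)^{1/2}+\sqrt\ell\,\max_{i,j}\varsigma_{ij}\Big).$$

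The number $b_i$ counts the paths $(i,k,j)$ on three distinct nodes whose two edges lie in one layer. For $W\subseteq[n]$, let $R_i(W)$ count those for which $k\in W$, or $j\in W$, or $k$ has degree at least three in that layer.

**Lemma 5.** *We have $\mathrm{Var}(b_i)=O(\mu)$ and $\mathbb E\max_ib_i=O(\mu)$. With probability tending to one, $\max_i|b_i-\mathbb Eb_i|\le C\sqrt{\mu\ell}$. For any fixed sets $W_i$ with $\max_i|W_i|=o(n)$, we have $\mathbb E\max_iR_i(W_i)=o(\mu)$.*

*Proof.* Fix $s>0$, a node $i$ and a layer. Let $\mathcal N$ be the neighborhood of $i$. Let $e_k$ be the number of neighbors of $k$ other than $i$, so that $\mathbb P(e_k=m)\le(2d)^m/m!$.

Let $Z_k\ge0$ be any function of the edges at $k$ other than $\{i,k\}$. Apply Finner's inequality given $\mathcal N$, and then average over $\mathcal N$. Since $\mathbb Ee^{2sZ_k}\ge1$, we obtain
$$\log\mathbb E\exp\Big(s\sum_{k\in\mathcal N}Z_k\Big)\le2\rho\sum_k\big(\mathbb Ee^{2sZ_k}-1\big).\tag{8}$$

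With $Z_k=e_k$, the right side of (8) is at most $C_sd^2$. So the contribution of one layer to $b_i$ has $m$-th moment at most $Cd^2m!$ for all $m\ge1$. Summing over layers gives the variance bound, and Bernstein's inequality gives the deviation bound.

For $R_i(W)$, take $Z_k=e_k$ if $k\in W$, or $e_k\ge2$, or $k$ has a neighbor in $W\setminus\{i\}$. Take $Z_k=0$ otherwise. For $k\notin W$ we have $\mathbb Ee^{2sZ_k}-1\le C_sd(d+|W|/n)$. Summing (8) over layers gives
$$\log\mathbb Ee^{sR_i(W)}\le C_s\mu(d+|W|/n)=o(\mu).$$

Any $m$ random variables satisfy
$$\mathbb E\max_iY_i\le s^{-1}\big(\log m+\max_i\log\mathbb Ee^{sY_i}\big).\tag{9}$$
This gives $\mathbb E\max_ib_i=O(\mu)$ and $\mathbb E\max_iR_i(W_i)\le\ell/s+o(\mu)$. Since $s$ is arbitrary and $\ell=O(\mu)$, the last claim follows. ∎

**Lemma 6.** *$\mathbb E\|S/\mu-P\|\to0$.*

*Proof.* We have $\mathbb ES(i,j)=\mu P(i,j)+o(\mu/n)$ uniformly over $i\ne j$, and $P(i,i)=O(1/n)$. So it suffices to show that $\mathbb E\|S-\mathbb ES\|=o(\mu)$.

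Color the nodes independently and uniformly with three colors. Let $S^\circ(i,j)$ count the paths $(i,k,j)$ whose colors are $1,2,3$ in this order. The average of $S^\circ$ over colorings is $S/27$. By Jensen's inequality, it suffices to bound $\mathbb E\|S^\circ-\mathbb ES^\circ\|$ uniformly over colorings.

Fix a coloring. Then $S^\circ=\sum_{t,k}Z_{tk}$, where $k$ has color 2 and $Z_{tk}$ counts the paths through $k$ in layer $t$. These matrices depend on disjoint sets of edges, so they are independent. Symmetrization with independent signs $\epsilon_{tk}$ gives
$$\mathbb E\|S^\circ-\mathbb ES^\circ\|\le2\,\mathbb E\Big\|\sum_{t,k}\epsilon_{tk}Z_{tk}\Big\|.$$

If $Z_{tk}$ has two or more nonzero entries, then $k$ has degree at least three in layer $t$. The signed sum of these terms has absolute row and column sums at most $\max_iR_i(\emptyset)$. Its expected norm is $o(\mu)$ by Lemma 5.

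Every other nonzero term has a single entry, equal to one. Condition on the network and replace the signs by standard Gaussians, which loses at most a factor $\sqrt{\pi/2}$. The resulting matrix has independent Gaussian entries with variances at most $S(i,j)$. Its conditional expected norm is therefore at most
$$C\sqrt{\max_ib_i}+C\sqrt{\ell\max_{i,j}S(i,j)}.$$
Each $S(i,j)$ is a sum of independent Bernoulli variables with total mean at most $4\mu/n$. Taking $s=\ell/2$ in (9) gives $\mathbb E\max_{i,j}S(i,j)=O(1+\mu/\sqrt n)=o(\mu)$. By Lemma 5 and $\ell=O(\mu)$, the last display has expectation $o(\mu)$. ∎

**Proof of Lemma 1.** We prove each assertion in probability. Nonrandom error terms are then obtained by letting the tolerances decrease slowly.

By symmetry, $\mathbb Ea_i\sim\alpha$ and $\mathbb Eb_i\sim\mu$ do not depend on $i$. The mean of the $a_i$ has variance $O(\alpha/n)$, and the mean of the $b_i$ has variance $O(\mu)$. Hence $\bar x-\mathbb E\bar x=o_P(\sqrt\alpha)$. With Lemma 6, this proves (i).

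Put $\xi_i^\circ=(a_i-\mathbb Ea_i)/\sqrt{\alpha\ell}$. By Lemma 5 and $\mu=o(\alpha)$,
$$\max_i|\xi_i-\xi_i^\circ|=o_P(1),\qquad\frac{\sqrt\ell}n\sum_i|\xi_i-\xi_i^\circ|=o_P(1).\tag{10}$$

*Proof of (iii).* The degrees $a_i$ and $a_j$ are sums of independent Bernoulli variables with variance $(1+o(1))\alpha\to\infty$. They share only the edges between $i$ and $j$, which contribute variance $O(\alpha/n)$. So $\sqrt\ell(\xi_i^\circ,\xi_j^\circ)$ tends to a pair of independent standard normals. Chebyshev's inequality gives weak convergence in probability of the two empirical laws. The bounded second moments improve this to Wasserstein-1 convergence, and (10) transfers it to $\xi_i$.

Finally, $\mathbb E\sum_i\xi_i^2=O(n/\ell)$ and $\mathbb E\sum_iv_i^2=o(n)$. Markov's inequality completes (iii).

*Proof of (ii).* Split $[n]$ into $\lceil\ell\rceil$ blocks of nearly equal size. For a block $W$, let $\mathcal F_W$ be generated by the edges with both ends outside $W$. Call a pair $(t,k)$ with $k\notin W$ *occupied* if $k$ has a neighbor outside $W$ in layer $t$.

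For $i\in W$, let $Y_i$ count the edges from $i$ to occupied pairs. Let $X_i$ count its other edges leaving $W$. Given $\mathcal F_W$, all the variables $X_i,Y_i$ with $i\in W$ are independent. Each is a sum of independent Bernoulli variables with parameters at most $2\rho$. Moreover,
$$Y_i\le b_i\le Y_i+R_i(W).\tag{11}$$

The conditional mean $\mathbb E[Y_i\mid\mathcal F_W]$ depends on $i\in W$ only through $\sigma_i$. Each pair is occupied with probability $(1+o(1))d$, so this conditional mean has expectation $(1+o(1))\mu$. Changing one edge changes it by at most $4\rho$, so its variance is $O(\rho\mu)$ by the Efron–Stein inequality. Chebyshev's inequality and a union bound over blocks show that, with probability tending to one, all nodes satisfy
$$\mathbb E[Y_i\mid\mathcal F_W]=(1+o(1))\mu,\qquad\mathbb E[X_i\mid\mathcal F_W]=(1+o(1))\alpha.\tag{12}$$
The second relation follows from the first, because $\mathbb E[X_i+Y_i\mid\mathcal F_W]$ is nonrandom and equals $(1+o(1))\alpha$. Each conditional estimate below is made on the $\mathcal F_W$-measurable event that (12) holds for the block $W$.

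By Bernstein's inequality, with probability tending to one, every $Y_i$ is within $C\sqrt{\mu\ell}$ of its conditional mean. Likewise, the number of edges from each $i$ into its own block is within $C(\sqrt\alpha+\ell)$ of its mean. Both bounds are $o(\sqrt{\alpha\ell})$. Together with (10), (11) and Lemma 5, this shows that $(\xi_i,v_i)$ is uniformly within $o_P(1)$ of
$$(\xi_i^*,v_i^*)=\Big(\frac{X_i-\mathbb E[X_i\mid\mathcal F_W]}{\sqrt{\alpha\ell}},\ 1-\frac{Y_i}\mu\Big).$$

A sum $Z$ of independent Bernoulli variables with parameters $o(1)$ satisfies
$$\log\mathbb Ee^{s(Z-\mathbb EZ)}=(1+o(1))(e^s-1-s)\,\mathbb EZ,$$
uniformly for bounded $s$. Apply the Gärtner–Ellis theorem conditionally, using (12) and $\ell=o(\alpha)$. It shows that $\xi_i^*$ obeys a large deviation principle with speed $\ell$ and rate $\xi^2/2$. It also shows that $v_i^*$ obeys one with speed $\mu$ and rate $h(v)$. This holds for every sequence of nodes and conditionings satisfying (12), so the resulting estimates are uniform.

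We may pass to a subsequence on which $r\to r_0$. Then $\mathcal K$ converges to a compact set $\mathcal K_0$. Fix $\delta>0$.

Suppose that $r_0>0$. By conditional independence, the pair $(\xi_i^*,v_i^*)$ has speed $\ell$ and the convex rate function $\xi^2/2+h(v)/r_0^2$. The infimum of this function over the points at distance at least $\delta$ from $\mathcal K_0$ exceeds one. A union bound therefore places all $n$ points within $\delta$ of $\mathcal K_0$, with probability tending to one.

Conversely, every $\delta$-ball centered in $\mathcal K_0$ contains a point of rate less than one. Each node of a fixed block thus falls in that ball with conditional probability at least $n^{-1+c}$, for some $c>0$. The block has $n^{1-o(1)}$ conditionally independent nodes, so with probability tending to one at least two of them fall in the ball. Covering $\mathcal K_0$ by finitely many such balls proves (ii) in this case.

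If $r_0=0$, then $\mathcal K_0=[-\sqrt2,\sqrt2]\times\{0\}$, and $\max_i|v_i^*|\to0$ in probability by a union bound. The same argument applied to $\xi_i^*$ alone completes the proof. ∎
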